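# LOWER BOUNDS FOR COMPUTING THE PROJECTION MEDIAN EXACTLY ON A REAL RAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection median of $n$ points in $\mathbb{R}^d$ is a weighted mean of the points whose weights are solid angles. Durocher, Leblanc, and Skala suggested that it cannot be computed exactly in less time than the median level of $n$ hyperplanes. We prove unconditional lower bounds for this problem on a real RAM with the floor function and any finite library of holonomic functions, such as roots, logarithms, trigonometric functions, and solid angles. For every fixed $d\ge3$, exact computation requires $\Omega(n^{d-1})$ library calls on almost every input. When $d$ is also odd, the number of calls on almost every input is at least proportional to the size of that input's median level. This bound is tight, and it confirms the suggestion in odd dimensions, up to a factor $n^\epsilon$ in running time. The same argument shows that, with solid angles in the library, the Steiner centre of points in general position has complexity $\Theta(n^{\lfloor d/2\rfloor})$ for every fixed $d\ge4$.

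## 1 Introduction

The median of $n$ real numbers can be found in linear time. Its multivariate counterparts are often much more expensive. Durocher and Kirkpatrick [11] defined the *projection median* of a planar point set by integrating the medians of its one-dimensional projections, and Basu et al. [5] studied it in $\mathbb{R}^d$. This estimator is stable, has breakdown point $1/2$, and approximately minimizes the sum of the distances to the data. Durocher, Leblanc, and Skala [12] proved that it is a weighted mean of the data, in which the weight of a point is the probability that it projects to the median in a random direction.

The known exact algorithms construct the median level of the dual arrangement of hyperplanes, and their running times have exponent slightly below $d$ [5, 11]. Durocher et al. [12, Section 3.1] suggested that this is unavoidable: every change of the median should contribute to the cost, so that the projection median should be no easier than the median level. This was their motivation for turning to approximation. However, the median level has $\Omega(n^{d-1})$ vertices, whereas the projection median has only $d$ coordinates, and nothing in the definition forces an algorithm to visit the level. To our knowledge, no superlinear lower bound for the projection median has been published.

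We obtain such bounds by counting non-arithmetic operations. This approach originates with Shamos and Yuval [20], who showed that the average distance among $n$ points requires $\binom n2$ square roots. It was developed by Pippenger [18] and Ja'Ja' [14]. Grigoriev, Singer, and Yao [13] showed that logarithms and exponentials do not help in computing algebraic expressions. The projection median is transcendental, and it is a sum of many terms whose irrationalities could cancel. Our main step is to show that differentiation recovers from it a separate irrational quantity for each face of the level of an appropriate dimension. Our results follow; the model is defined in Section 3.1.

**A Lower Bound in Every Dimension $d\ge3$.** In Sections 2 and 3 we prove a lower bound for the exact computation of any linear combination of projected order statistics (Theorem 6). Arithmetic, comparisons, and the floor function are free of charge. For the projection median the bound is $\Omega(n^{d-1})$ for every fixed $d\ge3$, and it holds on all inputs outside a set of measure zero (Theorem 8).

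**Tight Bounds in Odd Dimensions.** For fixed odd $d\ge3$, almost every input $P$ requires $\Omega(h(P))$ library calls, where $h(P)$ is the number of vertices of its median level. Conversely, $O(h(P))$ evaluations of solid angles suffice. The maximum $H_d(n)$ of $h(P)$ over sets of $n$ points is not known. Nevertheless, in Section 4.2 we show that the worst-case times to compute the projection median and to construct the median level both lie between $\Omega(H_d(n))$ and $O(H_d(n)n^\epsilon)$. The upper bound is a routine application of cuttings.

**Other Order Statistics.** In Section 4.3 we apply the lower bound to the Steiner centre and to the projection trimmed means proposed in [12]. Table 1 lists the main worst-case bounds.

Table 1: Worst-case time for exact computation on generic inputs, for fixed $d$ and $\epsilon>0$. The upper bounds assume that solid angles are in the library.

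| Estimator | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| projection median | odd $d\ge3$ | $\Omega(H_d(n))$ | $O(H_d(n)\,n^\epsilon)$ |
| projection median | even $d\ge4$ | $\Omega(n^{d-1})$ | $O(H_d(n)\,n^\epsilon)$ |
| Steiner centre | $d\ge4$ | $\Omega(n^{\lfloor d/2\rfloor})$ | $O(n^{\lfloor d/2\rfloor})$ |

## 2 Differentiating the Weighted Mean

Let $d\ge3$, and let $\ell$ be the largest odd integer not exceeding $d$. We regard $P=(p_1,\dots,p_n)$ as a point of $\mathbb{R}^{nd}$. It is in *general position* if any $d+1$ or fewer of its points are affinely independent. Let $\operatorname{ord}_k(u)$ denote the $k$th largest of the numbers $\langle p_i,u\rangle$. The projected $k$th order statistic is

$$\mathcal{M}^{(k)}(P)=d\,\mathbf{E}\big[\operatorname{ord}_k(u)\,u\big],\tag{1}$$

where $u$ is uniform on $S^{d-1}$. The projection median is the case $k=\lceil n/2\rceil$, and the Steiner centre is the case $k=1$. By [12, Corollary 3], which extends a result of Shephard [21] for $k=1$, every $P$ in general position satisfies

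$$\mathcal{M}^{(k)}(P)=\sum_{i=1}^n\mathbf{Pr}\big(J_i(u)=k-1\big)\,p_i,\qquad J_i(u)=\big|\{j:\langle p_j-p_i,u\rangle>0\}\big|.\tag{2}$$

More generally, for $\lambda:\{0,\dots,n-1\}\to\mathbb{R}$, let

$$\mathcal{M}_\lambda(P)=\sum_{i=1}^n\mathbf{E}\big[\lambda(J_i(u))\big]\,p_i.\tag{3}$$

Since $J_i(-u)=n-1-J_i(u)$ almost surely, we may and do assume that $\lambda(j)=\lambda(n-1-j)$. Thus $\mathcal{M}^{(k)}$ corresponds to $\lambda=\frac12(\delta_{k-1}+\delta_{n-k})$, where $\delta_a$ is the indicator function of $\{a\}$. We write $F$ for the first coordinate of $\mathcal{M}_\lambda$, viewed as a function of the $nd$ input coordinates.

Throughout this section $n\ge\ell$, and all identities are between functions on a small neighbourhood of an input in general position.

### 2.1 A System of Differential Equations

We first extend the weights in (3) from points to simplices. Let $T$ be a set of $t$ indices, where $1\le t\le d+1$, and choose $i\in T$. Let $\Delta_T$ be the Gram determinant of the vectors $p_j-p_i$, $j\in T\setminus\{i\}$, with $\Delta_T=1$ when $t=1$. Let $N_T$ be the orthogonal complement of these vectors, a space of dimension $d-t+1$. For $u\in N_T$, let $J_T(u)=J_i(u)$. None of these objects depends on the choice of $i$.

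For odd $t\le\ell$, define

$$\lambda_t(j)=\sum_{m=0}^{t-1}(-1)^m\binom{t-1}{m}\lambda(j+m),\qquad 0\le j\le n-t.$$

Then $\lambda_t(j)=\lambda_t(n-t-j)$ and $\lambda_{t+2}(j)=\lambda_t(j)-2\lambda_t(j+1)+\lambda_t(j+2)$. Let

$$c_T(u)=\lambda_t(J_T(u)),\qquad W_T=\mathbf{E}[c_T(u)],\qquad V_T=\sqrt{\Delta_T}\,W_T,$$

where $u$ is uniform on the unit sphere of $N_T$. The symmetry of $\lambda_t$ gives $c_T(-u)=c_T(u)$ almost everywhere. If $p_{i,c}$ denotes coordinate $c$ of $p_i$, then (3) gives

$$F=\sum_{i=1}^n p_{i,1}V_{\{i\}}.\tag{4}$$

For a polyhedral cone $C$, let $\alpha(C)$ denote its solid angle, that is, the fraction of the unit sphere of its linear span that lies in $C$. We use Schläfli's formula [17] in the following form. If $C$ varies smoothly with fixed dimension and combinatorial type, then

$$\mathrm{d}\alpha(C)=\frac1{2\pi}\sum_R\alpha(R)\,\mathrm{d}\beta_R,\tag{5}$$

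where $R$ ranges over the faces of codimension two and $\beta_R$ is the dihedral angle at $R$. Iterating this formula to obtain a linear system is classical; see Aomoto [4].

**Lemma 1.** *The functions $V_T$ are real analytic. If $|T|$ is odd and $|T|<\ell$, then*

$$\mathrm{d}V_T=\frac{\mathrm{d}\Delta_T}{2\Delta_T}V_T+\sum_{U\supset T,\ |U|=|T|+2}\omega_{T,U}V_U,\tag{6}$$

*where $\omega_{T,U}$ is a rational one-form that involves only the points of $U$ and does not depend on $n$ or $\lambda$. If $|T|=\ell$, then*

$$\mathrm{d}V_T=\frac{\mathrm{d}\Delta_T}{2\Delta_T}V_T+\eta_T,\tag{7}$$

*where $\eta_T=\sqrt{\Delta_T}\,\mathrm{d}W_T$ is a rational one-form. It is zero if $d$ is odd or $n=\ell$.*

*Proof.* Fix $i\in T$. For $a\notin T$, let $q_a$ be the orthogonal projection of $p_a-p_i$ onto $N_T$. Any $\dim N_T$ or fewer of these vectors are linearly independent. Hence the hyperplanes $q_a^\perp$ divide $N_T$ into cones of locally constant combinatorial type, and $c_T$ is constant inside each cone. We identify $N_T$ with a fixed space using an orthonormal basis that varies smoothly with $P$.

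Suppose $\dim N_T\ge2$. For distinct $a,b\notin T$, let $\theta_{ab}$ be the angle between $q_a$ and $q_b$, and let $U=T\cup\{a,b\}$. Since $\Delta_U/\Delta_T=\|q_a\|^2\|q_b\|^2-\langle q_a,q_b\rangle^2$,

$$\cot\theta_{ab}=\langle q_a,q_b\rangle\sqrt{\Delta_T/\Delta_U}.$$

The inner product is a rational function of the points of $U$. The identity $\mathrm{d}\theta=-\mathrm{d}(\cot\theta)/(1+\cot^2\theta)$ therefore gives

$$-\frac1{2\pi}\sqrt{\Delta_T}\,\mathrm{d}\theta_{ab}=\sqrt{\Delta_U}\,\omega_{T,U}\tag{8}$$

for a rational one-form $\omega_{T,U}$ in those points.

Let $t=|T|<\ell$, so that $\dim N_T\ge3$. Each face $R$ of codimension two in the arrangement lies in exactly two hyperplanes $q_a^\perp$ and $q_b^\perp$. The faces belonging to a given pair $\{a,b\}$ subdivide $N_U$. If $J_U=j$ inside $R$, then $J_T$ takes the values $j$, $j+1$, $j+1$, $j+2$ on the four cones around $R$. Their dihedral angles are $\pi-\theta_{ab}$, $\theta_{ab}$, $\theta_{ab}$, $\pi-\theta_{ab}$, respectively. By (5), the contribution of $R$ to $\mathrm{d}W_T$ is $-\alpha(R)\lambda_{t+2}(j)\,\mathrm{d}\theta_{ab}/(2\pi)$. Summing over $R$,

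$$\mathrm{d}W_T=-\frac1{2\pi}\sum_{\{a,b\}}W_{T\cup\{a,b\}}\,\mathrm{d}\theta_{ab}.\tag{9}$$

Together with (8), this proves (6).

Now let $|T|=\ell$. If $d$ is odd, then $N_T$ is a line and $W_T$ is locally constant. It is also constant if fewer than two indices lie outside $T$. In the remaining case $N_T$ is a plane, and $W_T$ is a constant linear combination of sector angles, each of the form $\theta_{ab}$ or $\pi-\theta_{ab}$. Here $|U|=d+1$, so $\sqrt{\Delta_U}$ is, up to a fixed sign, a $d\times d$ determinant. By (8), $\eta_T$ is rational.

Analyticity follows from (9) by downward induction on $|T|$. □

### 2.2 Isolating One Simplex

The case $d=3$ shows what to expect. For a triangle $U$, the weight $W_U$ is locally constant. Let $\theta_{i,U}$ be the angle of the triangle at $p_i$. Integrating (9) shows that, up to a linear function,

$$F=-\frac1{2\pi}\sum_{|U|=3}W_U\sum_{i\in U}\theta_{i,U}\,p_{i,1}.$$

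Differentiating once with respect to each of three points removes every term but one. The surviving term is a rational multiple of $W_U\sqrt{\Delta_U}$. We now prove the corresponding statement in every dimension, and show that the rational multiplier can be made nonzero.

**Lemma 2.** *For each set $T$ of $\ell$ indices there is an operator $D=\prod_{i\in T}\partial/\partial p_{i,c_i}$, with $c_i\in\{1,\dots,d\}$, such that*

$$DF=AV_T+B,$$

*where $A$ and $B$ are rational functions and $A$ is not identically zero.*

*Proof.* By (4) and Lemma 1, every iterated partial derivative of $F$ has the form $\sum_UA_UV_U+B$, where $U$ ranges over sets of odd size at most $\ell$, and $A_U$ and $B$ are rational. We specify the coefficients recursively. Initially $A_{\{i\}}=p_{i,1}$, and all other coefficients, including $B$, are zero. Applying a coordinate derivative $\partial$ replaces $A_U$ by

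$$\partial A_U+\frac{\partial\Delta_U}{2\Delta_U}A_U+\sum_{S\subset U,\ |S|=|U|-2}A_S\,\omega_{S,U}(\partial).\tag{10}$$

The term $B$ remains zero if all the forms in (7) are zero.

By induction, $A_U$ involves only the points of $U$ and does not depend on $n$ or $\lambda$. If $\partial$ belongs to a point outside $U$, then (10) vanishes for $U$ and for all its subsets. These coefficients then stay zero under further differentiation. Consequently, after any operator $D$ of the stated form, only sets $U\supseteq T$ can have nonzero coefficients. Since $|T|=\ell$, we obtain $DF=A_TV_T+B$.

It remains to find $D$ with $A_T\ne0$. Because $A_T$ does not depend on $n$ or $\lambda$, we may take $n=\ell$, $T=\{1,\dots,\ell\}$, and $\lambda=\frac12(\delta_0+\delta_{\ell-1})$. By (1) and (2), $F$ is now the first coordinate of the Steiner centre of a simplex:

$$s(p_1,\dots,p_\ell)=d\,\mathbf{E}\Big[u_1\max_i\langle p_i,u\rangle\Big].$$

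This function is continuous everywhere and analytic on affinely independent tuples. In this instance $W_T=\lambda_\ell(0)=1$ and $B=0$, so $Ds=A_T\sqrt{\Delta_T}$.

Suppose that $A_T=0$ for every choice of the $c_i$. For two $\ell$-tuples $p^0$ and $p^1$, consider the mixed difference

$$\Sigma(p^0,p^1)=\sum_{z\in\{0,1\}^\ell}(-1)^{\ell-|z|}\,s(p_1^{z_1},\dots,p_\ell^{z_\ell}),$$

where $|z|=\sum_iz_i$. If $p^0$ and $p^1$ are close to one affinely independent tuple, then

$$\Sigma(p^0,p^1)=\int_{[0,1]^\ell}\frac{\partial^\ell}{\partial\tau_1\cdots\partial\tau_\ell}\,s\Big(\big((1-\tau_i)p_i^0+\tau_ip_i^1\big)_{i=1}^{\ell}\Big)\,\mathrm{d}\tau=0,$$

since the integrand is a linear combination of the functions $Ds$.

The function $\Sigma$ is analytic wherever all $2^\ell$ tuples in its definition are affinely independent. The excluded set is a finite union of algebraic sets of codimension $d-\ell+2\ge2$, so its complement is connected and dense. Thus $\Sigma$ vanishes on that complement by analyticity, and everywhere by continuity.

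Now take $p_i^0=0$ and $p_i^1=(1,0,\dots,0)$ for every $i$. The value of $s$ is $0$ when $z=(0,\dots,0)$, is $1$ when $z=(1,\dots,1)$, and is $1/2$ otherwise. Subtracting $1/2$ from every value leaves $\Sigma$ unchanged. Since $\ell$ is odd,

$$\Sigma=\tfrac12-(-1)^\ell\,\tfrac12=1,$$

a contradiction. □

The square roots associated with different simplices are independent in the following sense.

**Lemma 3.** *No product of $\Delta_T$ over a nonempty family of distinct sets $T$ of size $\ell$ is the square of a rational function over $\mathbb{C}$.*

*Proof.* Fix $i\in T$ and write $\Delta_T=\det(X^{\mathsf T}X)$, where $X$ has columns $p_a-p_i$, $a\in T\setminus\{i\}$. Replacing $X$ by $Xg$, for $g\in GL_{\ell-1}(\mathbb{C})$, multiplies $\Delta_T$ by $(\det g)^2$. Hence $g$ permutes the irreducible factors of $\Delta_T$ up to scalars. The group is connected, so it fixes each factor up to a scalar. Taking $g$ to be a permutation matrix shows that every factor involves every column of $X$. As $i$ was arbitrary, every factor involves every point of $T$. It follows that the polynomials $\Delta_T$ are pairwise coprime.

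It now suffices to show that $\Delta_T$ has no repeated factor. Its degree in a point $p_a$, $a\in T$, is two. A repeated factor would therefore make $\Delta_T$ the square of a polynomial of degree one in $p_a$, whose quadratic part has rank at most one. However, fix the other points at affinely independent real positions. Then $\Delta_T$ is a positive multiple of the squared distance from $p_a$ to their affine hull. Its quadratic part has rank $d-\ell+2\ge2$. □

## 3 Counting Non-Arithmetic Operations

### 3.1 The Model of Computation

The weights in (2) involve angles, so exact computation needs operations beyond arithmetic. We allow holonomic functions, in the following sense.

A *primitive of order $r$* is the first component of a real analytic map $y:\Omega\to\mathbb{R}^r$, on an open set $\Omega\subseteq\mathbb{R}^m$, that satisfies

$$\frac{\partial y}{\partial z_j}=C_j(z)\,y,\qquad j=1,\dots,m.\tag{11}$$

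Here each $C_j$ is a matrix of rational functions whose denominators do not vanish on $\Omega$.

For example, $\exp z$ and the powers $z^\gamma$ on $z>0$ have order one. The functions $\log$, $\sin$, $\cos$, $\arctan$, $\arccos$, and $\operatorname{erf}$ have order two. Polylogarithms, hypergeometric functions, and roots of polynomials of fixed degree are primitives away from their singularities. So is the solid angle of a simplicial cone in $\mathbb{R}^d$, as a function of the Gram matrix $\Gamma$ of its inner facet normals. Indeed, let $\alpha_S$ be the solid angle of the intersection of a set $S$ of facets. By (5), the $2^{d-1}$ functions $\alpha_S\sqrt{\det\Gamma_S}$ with $|S|$ even satisfy a system (11) whose denominators are products of principal minors of $\Gamma$.

An *algorithm* is a real RAM program that may use arbitrary real constants, the four arithmetic operations, comparisons, the floor function, indirect addressing, coin flips, and calls to primitives. The program may depend on $n$. The *cost* of a run is the sum of the orders of the calls it makes. When the primitives come from a fixed finite library, the cost is at most a constant times the number of calls, and hence at most a constant times the running time.

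### 3.2 What One Call Can Contribute

Fix an input $P$. We work inside the field of germs of complex meromorphic functions at $P$. Let $K_0$ be the subfield of rational functions of the input coordinates. A *differential field* will mean a finitely generated extension $K$ of $K_0$ that is closed under all coordinate derivatives.

Let $\operatorname{sq}(K)$ be the number of independent square roots of rational functions in $K$. Formally, it is the dimension over $\mathbb{F}_2$ of $(K_0^*\cap K^{*2})/K_0^{*2}$. We measure the progress of a computation by

$$\mu(K)=\operatorname{sq}(K)+\operatorname{trdeg}(K/K_0).$$

In particular, $\mu(K_0)=0$.

**Lemma 4.** *Let $K$ be a differential field, and let $L=K(y_1,\dots,y_r)$, where the $K$-linear span of $y_1,\dots,y_r$ is closed under all coordinate derivatives. Then $L$ is a differential field and $\mu(L)\le\mu(K)+3r$.*

*Proof.* Closure under derivatives is immediate, and the transcendence degree increases by at most $r$. Suppose that $a_1,\dots,a_m\in K_0^*$ are squares in $L$ and are independent modulo $K^{*2}$. It suffices to prove that $m\le2r$. The field $K'=K(\sqrt{a_1},\dots,\sqrt{a_m})$ is a differential subfield of $L$, with Galois group $(\mathbb{Z}/2)^m$ over $K$.

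After discarding some $y_j$, we may assume that they are linearly independent over $K$. Write $\partial_iy=A_iy$, with $A_i$ a matrix over $K$. Linear independence and $\partial_i\partial_jy=\partial_j\partial_iy$ show that this system is integrable. All elements of $L$ are meromorphic on a common polydisc, so we may pass to germs at a point where every $A_i$ is holomorphic. There the system has an invertible solution matrix $Y$, and $Y^{-1}y$ is constant. Thus $L$ is contained in the field $E$ generated over $K$ by the entries of $Y$.

Both $K$ and $E$ have field of constants $\mathbb{C}$, so $E/K$ is a Picard–Vessiot extension. We use the following facts about such extensions [15], [19, Appendix D]:

- The group $G$ of differential automorphisms of $E/K$ is an algebraic subgroup of $GL_r(\mathbb{C})$.
- The fixed field of $G$ is $K$.
- The subgroup fixing an intermediate differential field is Zariski closed.

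It follows that restriction to $K'$ maps $G$ onto $(\mathbb{Z}/2)^m$. The kernel is closed and has finite index, so it contains the identity component of $G$.

Every complex linear algebraic group has a finite subgroup meeting all its components [7, Lemme 5.11]. Such a subgroup of $G$ maps onto $(\mathbb{Z}/2)^m$, and so does any of its Sylow 2-subgroups $Q$. A finite 2-group in $GL_r(\mathbb{C})$ is conjugate to a group of monomial matrices. The diagonal matrices in that group form a finite subgroup of $(\mathbb{C}^*)^r$, which needs at most $r$ generators. The quotient is a 2-subgroup of the symmetric group on $r$ letters. It has order at most $2^r$, and so also needs at most $r$ generators. Hence $Q$ is generated by at most $2r$ elements, and $m\le2r$. □

### 3.3 The Lower Bound

Let $n>d$ and let $P$ be in general position. Call a set $T$ of $\ell$ indices *active* if $c_T$ is not almost everywhere zero on $N_T$. Let $\nu_\lambda(P)$ denote the number of active sets. This number is locally constant in $P$.

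**Lemma 5.** *Every differential field $K$ containing the germ of $F$ at $P$ satisfies $\mu(K)\ge\nu_\lambda(P)$.*

*Proof.* By Lemma 2, $K$ contains $V_T$ for every $T$ of size $\ell$. Let $\mathcal{C}$ be the family of active sets for which $c_T$ is almost everywhere constant, and let $\mathcal{R}$ be the family of the remaining active sets.

For $T\in\mathcal{C}$, the germ $W_T$ is a nonzero constant, so $\sqrt{\Delta_T}\in K$. Lemma 3 gives $\operatorname{sq}(K)\ge|\mathcal{C}|$. If $d$ is odd, then $c_T$ is an even function on the two rays of the line $N_T$. Thus $\mathcal{R}$ is empty and the proof is complete.

Let $d$ be even. We show that the functions $V_T$, $T\in\mathcal{R}$, are algebraically independent over $K_0$. Suppose otherwise. Then the functions $W_T$, $T\in\mathcal{R}$, are algebraically dependent over

$$L=K_0\big(\sqrt{\Delta_T}:T\in\mathcal{R}\big).$$

By Lemma 1, every partial derivative of $W_T$ lies in $K_0\sqrt{\Delta_T}\subseteq L$. The Kolchin–Ostrowski theorem [16] states that, in an extension with no new constants, algebraically dependent elements whose derivatives lie in $L$ have a nontrivial constant linear combination in $L$. Hence $\sum_{T\in\mathcal{R}}\gamma_TW_T\in L$ for some complex numbers $\gamma_T$, not all zero.

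By Lemma 3, $L$ is the direct sum of the spaces $K_0\prod_{T\in\mathcal{S}}\sqrt{\Delta_T}$ over all $\mathcal{S}\subseteq\mathcal{R}$. Differentiation preserves each summand. Choose $T$ with $\gamma_T\ne0$, differentiate the relation, and compare components in $K_0\sqrt{\Delta_T}$. This gives

$$W_T=R\sqrt{\Delta_T}+\gamma\tag{12}$$

for some $R\in K_0$ and $\gamma\in\mathbb{C}$.

Since $c_T$ is not constant, it jumps across some line $q_a^\perp$ in the plane $N_T$. Start at a real input near $P$ at which the denominator of $R$ is nonzero. Rotate $p_a$ through a small angle $\phi$ about the affine hull of the points of $T$, keeping all other points fixed. This rotates $q_a^\perp$ and no other line. The function $c_T$ has period $\pi$ on the unit circle, so its jumps at the two rays of $q_a^\perp$ are equal. Therefore $W_T$ is a nonconstant affine function of $\phi$. The right side of (12), however, is a rational function of $\cos\phi$ and $\sin\phi$. By analytic continuation in $\phi$, a nonconstant affine function would be periodic, which is impossible.

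Thus $\operatorname{trdeg}(K/K_0)\ge|\mathcal{R}|$, and $\mu(K)\ge|\mathcal{C}|+|\mathcal{R}|$. □

**Theorem 6.** *Let $n>d\ge3$. For every $\lambda$ and every algorithm there is a set $Z\subseteq\mathbb{R}^{nd}$ of measure zero with the following property. Every run on an input $P\notin Z$ that returns the first coordinate of $\mathcal{M}_\lambda(P)$ exactly has cost at least $\nu_\lambda(P)/3$.*

*Proof.* The instructions executed in a halting run are determined by a finite sequence of integers: the outcomes of its comparisons and coin flips, its addresses, and the values returned by the floor function. Each such sequence defines a straight-line program, in which the values of the floor function are constants. There are countably many of these programs.

Fix one of them. Consider the inputs in general position on which all its divisors are nonzero and all its calls have arguments in their domains. These inputs form an open set, on which both $F$ and the output of the program are analytic. On each connected component, the two functions agree either identically or on a set of measure zero. Let $Z$ be the union of these sets of measure zero, over all programs and components, together with the inputs not in general position.

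Suppose a run on $P\notin Z$ returns $F(P)$. Then its straight-line program computes $F$ on a neighbourhood of $P$. Follow this program, starting with $K=K_0$ and regarding each intermediate value as a germ at $P$. Arithmetic operations stay within $K$. At a call of order $r$, with arguments $z_1,\dots,z_m\in K$, adjoin all $r$ components of $y(z)$. By (11),

$$\partial\big(y(z)\big)=\Big(\sum_{j=1}^m(\partial z_j)\,C_j(z)\Big)y(z).$$

The matrix in parentheses has entries in $K$, because its denominators are nonzero at $P$. By Lemma 4, the call increases $\mu(K)$ by at most $3r$. The final field contains $F$, so Lemma 5 completes the proof. □

## 4 The Complexity of the Projection Median

### 4.1 Active Sets and the Median Level

Say that a set $T$ of indices is *on level $k$* if, for some $u\ne0$,

$$T=\{i:\langle p_i,u\rangle=\operatorname{ord}_k(u)\}.$$

Equivalently, some hyperplane contains precisely the points of $T$ and has between $k-|T|$ and $k-1$ points strictly on one side. Let $h(P)$ be the number of $d$-sets on level $\lceil n/2\rceil$. Let $H_d(n)$ be the maximum of $h(P)$ over inputs in general position.

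To interpret these numbers, associate with $p_i$ the hyperplane that is the graph of $x\mapsto\langle p_i,(x,1)\rangle$ on $\mathbb{R}^{d-1}$. The $k$-level of this arrangement is the graph of $x\mapsto\operatorname{ord}_k(x,1)$. Call $P$ *generic* if it is in general position and no $d$ of its points lie on a vertical hyperplane. For generic $P$ the arrangement is simple, and $h(P)$ is the number of vertices of its median level. When $n$ is even, we take the median level to be the union of the two middle levels.

**Lemma 7.** *For $\mathcal{M}^{(k)}$, the active sets are exactly the $\ell$-sets on level $k$.*

*Proof.* With $a=k-1-j$ and $b=n-k-j$,

$$2\lambda_\ell(j)=(-1)^a\binom{\ell-1}{a}+(-1)^b\binom{\ell-1}{b},$$

where binomial coefficients outside their range are zero. If the two coefficients are equal and nonzero, then $a=b$ or $a+b=\ell-1$. In either case $a$ and $b$ have the same parity, so the terms cannot cancel. Therefore $\lambda_\ell(j)\ne0$ if and only if $j$ or $n-\ell-j$ lies in $[k-\ell,k-1]$. For $j=J_T(u)$, these are the numbers of points on the two sides of a hyperplane containing precisely the points of $T$. □

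**Theorem 8.** *Let $n>d\ge3$. Every algorithm that computes the projection median exactly has cost at least*

$$\frac1{3d}\binom n{d-1}$$

*on almost every input. If $d$ is odd, its cost is at least $h(P)/3$ on almost every input $P$. In particular, for fixed $d$ and a fixed finite library, its worst-case time is $\Omega(n^{d-1})$, and is $\Omega(H_d(n))$ when $d$ is odd.*

*Proof.* Let $k=\lceil n/2\rceil$, and let $T$ be any set of $d-1$ indices. Turn $u$ through an angle $\pi$ in the plane $N_T$, starting inside a sector. From sector to sector, $J_T(u)$ changes by one, and it passes from some value $j$ to $n-d+1-j$. On some sector it therefore equals $\lfloor(n-d+1)/2\rfloor$. Since $d\ge3$, this value lies in $[k-d+1,k-1]$. Thus every $(d-1)$-set is on level $k$.

At the boundary of that sector one more point joins the tie, giving a $d$-set on level $k$ that contains $T$. Each $d$-set has $d$ subsets of size $d-1$, so

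$$h(P)\ge\frac1d\binom n{d-1}.\tag{13}$$

By Lemma 7, $\nu_\lambda(P)$ equals $\binom n{d-1}$ for even $d$ and $h(P)$ for odd $d$. Theorem 6 now gives both bounds on the cost. Finally, $h$ is locally constant, so it equals $H_d(n)$ on a set of positive measure. □

Tóth [22] showed that $H_d(n)\ge n^{d-1}e^{\Omega(\sqrt{\log n})}$. Hence, in odd dimensions, Theorem 8 also rules out a running time of $O(n^{d-1}\log^cn)$ for every constant $c$.

### 4.2 Computing the Projection Median in $O(H_d(n)\,n^\epsilon)$ Time

To compare the two problems, we need to construct the median level in time close to its maximum size. We subdivide space recursively and discard cells that are far from the level. Related constructions appear in [2, 8].

A hyperplane *crosses* a simplex if it meets its interior; simplices may be unbounded. We use the vertex-sensitive cuttings of Chazelle [9] (see also [6]). There is a constant $C$, depending only on $d$, such that the following holds for every sufficiently large fixed $\rho$. Suppose a simplex is crossed by at most $m$ hyperplanes of a simple arrangement and has $v$ vertices of the arrangement in its interior. Then in $O(m)$ time it can be subdivided into at most

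$$C(\log\rho)^d\big(\rho^{d-1}+v(\rho/m)^d\big)\tag{14}$$

simplices, each crossed by at most $m/\rho$ hyperplanes.

**Theorem 9.** *Fix $d\ge3$ and $\epsilon>0$. The median level and the projection median of a generic input $P$ of $n>d$ points can be computed in $O(H_d(n)n^\epsilon)$ time. The only library calls are $O(h(P))$ evaluations of solid angles of simplicial cones.*

*Proof.* Write $H=H_d(n)$, and assume that $n$ is large. A hyperplane that meets a closed simplex without crossing it contains one of its faces. Since the arrangement is simple, there are $O(1)$ such hyperplanes per simplex.

We first note that every level has $O(H)$ vertices (compare [1]). Subdivide space into $O(1)$ simplices, each met by at most $n/2$ hyperplanes. Within one simplex, a level of the whole arrangement is either absent or agrees with a level of these hyperplanes. Adding hyperplanes far above or below their vertices makes the latter a middle level of $n$ hyperplanes. It therefore has at most $H$ vertices.

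Let $k$ be the index of a middle level. At stage $i$ we retain $S_i$ simplices with disjoint interiors, each crossed by at most $m_i=n/\rho^i$ hyperplanes. Stage zero consists of the whole space. For each simplex $\sigma$ we store the list $\mathcal{L}_\sigma$ of hyperplanes meeting it, and the number $a_\sigma$ of hyperplanes strictly above it. To reach the next stage, we subdivide as in (14) and retain the new simplices satisfying

$$a_\sigma<k\le a_\sigma+|\mathcal{L}_\sigma|.$$

No point of the $k$-level is lost. Once $m_i\le\rho$, we find the vertices of the level in each simplex by brute force.

Every vertex inside a simplex retained at stage $i$ lies on a level whose index is within $m_i+O(1)$ of $k$. There are $O(m_iH)$ such vertices. Set $X_i=S_im_i^{d-1}$. Summing (14) gives

$$X_{i+1}\le C(\log\rho)^d\big(X_i+O(\rho H)\big).$$

By (13), $X_0=n^{d-1}=O(H)$. Choose $\rho$ so that $2\le C(\log\rho)^d\le\rho^\epsilon$. Then $X_i=O(\rho^{i\epsilon}H)=O(n^\epsilon H)$. Stage $i$ takes time $O(S_im_i)=O(n^\epsilon H/m_i^{d-2})$, and these terms sum to $O(n^\epsilon H)$.

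It remains to compute the weights in (2). The weight of $p_i$ is the total solid angle of the cones on which $J_i=\lceil n/2\rceil-1$ in the arrangement $\{(p_j-p_i)^\perp:j\ne i\}$. These cones are pointed and simple. Each extreme ray is normal to one of the $h(P)$ sets just found, and belongs to $O(1)$ cones and faces. Sorting the rays within each plane $N_T$, $|T|=d-1$, gives the two-dimensional faces. Graph search then gives all other faces. This takes $O(h(P)\log n)$ time and also yields the faces of the median level. Barycentric subdivision splits the cones into $O(h(P))$ simplicial cones, and one call for each determines the weights. □

**Corollary 10.** *Fix an odd $d\ge3$, a finite library, and $\epsilon>0$. If the projection median of $n$ points can be computed exactly in worst-case time $t(n)$, then the median level of a simple arrangement of $n$ non-vertical hyperplanes has $O(t(n))$ vertices and can be constructed in $O(t(n)n^\epsilon)$ time.*

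*Proof.* Theorem 8 gives $H_d(n)=O(t(n))$, and Theorem 9 gives the construction. □

In three dimensions the comparison holds for individual inputs. Agarwal and Matoušek [3] construct a level with $b$ vertices in $O((n+b)n^\epsilon)$ time. The projection median in $\mathbb{R}^3$ can therefore be computed in $O(h(P)n^\epsilon)$ time on generic inputs, while every exact algorithm with a fixed finite library needs $\Omega(h(P))$ time on almost every input.

### 4.3 Other Order Statistics

By Theorem 6 and Lemma 7, the cost of computing $\mathcal{M}^{(k)}(P)$ is, for almost every $P$, at least one third of the number of $\ell$-sets on level $k$. For $k=1$ this is tight in both parities of the dimension.

**Corollary 11.** *Fix $d\ge3$ and a finite library. On almost every input, computing the Steiner centre exactly requires a number of calls at least proportional to the number of facets of the convex hull. If $d\ge4$ and solid angles are in the library, its worst-case complexity on inputs in general position is $\Theta(n^{\lfloor d/2\rfloor})$.*

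*Proof.* The sets on level one are the vertex sets of the proper faces of the convex hull. If the hull has $f$ facets, then it has $df/2$ ridges, so there are at least $f$ active sets. Small perturbations of a cyclic polytope have $f=\Omega(n^{\lfloor d/2\rfloor})$ and form a set of positive measure.

Conversely, for $d\ge4$ the hull can be constructed in $O(n^{\lfloor d/2\rfloor})$ time [10]. The weights are the solid angles of the normal cones at its vertices, and barycentric subdivision splits these into $O(f)$ simplicial cones. □

The projection trimmed mean of [12, Section 2.3] discards $a$ values at each end of every projection. It corresponds to $\lambda(j)=1/(n-2a)$ for $a\le j\le n-1-a$, and $\lambda(j)=0$ otherwise. For $a=0$ it is the centre of mass, which has no active sets and takes linear time.

**Corollary 12.** *Fix $d\ge3$ and a finite library. If $1\le a\le(n-d)/2$, then computing the projection trimmed mean exactly takes $\Omega(a^{d-1})$ time in the worst case.*

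*Proof.* We have $\lambda(a-1)=0$, and the next $\ell-1$ values of $\lambda$ equal $1/(n-2a)$. Hence $\lambda_\ell(a-1)=-1/(n-2a)\ne0$.

Take $2(a-1)+\ell$ points in general position. The rotation argument in Theorem 8 gives $\Omega(a^{d-1})$ distinct $\ell$-sets, each lying on a hyperplane with exactly $a-1$ points on either side. Fix one such hyperplane for each set. Place the remaining points, in general position, in a ball that avoids these hyperplanes. Each hyperplane still has exactly $a-1$ points on one side, so each of the sets is active. This persists under small perturbations, and Theorem 6 applies. □

## 5 Discussion and Directions for Additional Research

In odd dimensions $d\ge3$, every vertex of the median level contributes a square root that can be recovered from the derivatives of the projection median. A single library call supplies only a bounded number of these roots. This gives a precise form to the intuition of Durocher et al. [12] that each change of the median must be paid for.

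For even $d\ge4$ we prove $\Omega(n^{d-1})$, and the bound $\Omega(H_d(n))$ remains open. The measure $\mu$ cannot close this gap. By Lemmas 1 and 4, the field generated over $K_0$ by all the $V_T$ is a differential field that contains $F$ and has $\mu=O(n^{d-1})$, however large the level is.

In the plane, a bound of $\Omega(h(P))$ on the number of calls is false. Each weight is a normalized sum of sector angles, and each angle is the argument of a complex number obtained by arithmetic. Multiplying these numbers, while tracking quadrants by comparisons, leaves one arctangent per input point. Thus $n$ calls suffice, although $H_2(n)$ is superlinear [22]. Settling the planar case would require counting arithmetic operations or comparisons.

Finally, our bounds concern exact real computation. They do not limit the randomized approximations of [12], whose running times are polynomial in the reciprocal of the error. It would be interesting to understand the range between the two. For fixed $d\ge3$, can $b$ bits of the projection median of $n$ points with $b$-bit coordinates be computed in $n^{d-1-\delta}b^{O(1)}$ time for some $\delta>0$?
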